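# Separable and Transitive Languages of Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the irrelevance of one variable to another forces a distribution to split into two independent parts. Geiger and Heckerman proved that it does for strictly positive binary distributions, where irrelevance means independence under every way of observing or ignoring each remaining variable. For variables with more values this is false, and further kinds of evidence must be admitted. We characterize the languages of evidence for which the theorem holds for all distributions on finite domains, positive or not. For a $k$-valued variable we give such a language with $3k-3$ findings; for $k=2$ it is the original one. This number is exactly optimal among languages that extend the original one and tolerate small changes in the added findings. With no restriction on the language, $3k-O(\log k)$ findings are necessary, and $3k-3$ are necessary for infinitely many $k$. Finally, for $n$ binary variables, none of the $3^{n-2}$ original independence statements can be dropped, yet almost every list of $2^n$ statements with soft evidence can replace them.

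## 1 Introduction

A belief network is commonly drawn by asking which variables can bear on which others. The practice assumes that two variables that never bear on each other may be placed in different components of the network. Whether this is right depends on what evidence the word "never" ranges over.

Geiger and Heckerman (1990) call two variables $a$ and $b$ of a domain $U$ *totally independent* if they are independent given every value of every subset of the other variables. They call them *totally uncoupled* if

$$P(U)=P(U_1)\cdot P(U_2)$$

for some partition of $U$ with $a\in U_1$ and $b\in U_2$. They show that the second notion always agrees with disconnectedness in belief networks. They also show that the two notions agree for strictly positive binary distributions and for regular Gaussian ones, and that they can differ once a variable has more than two values. In later work they conjecture that positivity is not needed (Geiger and Heckerman, 1993), and that for a suitable definition of relevance the restriction to binary variables is not needed either (Geiger and Heckerman, 1998).

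Total independence admits $k+1$ findings about a $k$-valued variable: each of its values, and no observation at all. Which findings must be admitted for the theorem to hold for every distribution, and how many? Our main contribution is an answer to both questions.

We first give a necessary and sufficient condition that is checked on each variable separately (Theorem 3). We then show that $2k-4$ explicit findings can be added to meet the condition, for a total of $3k-3$ (Theorem 5). No smaller addition meets it in a way that survives small changes in the added findings (Theorem 6), and no language of any kind can save more than $O(\log k)$ findings (Theorem 7). For $k=2$ nothing is added, so the binary theorem of Geiger and Heckerman, freed of positivity, is the first case of these results. We also count the independence statements needed when the findings on different variables are chosen jointly (Theorems 9 and 10). We do not strengthen the Gaussian theorem, which concerns a parametric family.

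Several of our tools come from other fields. Lemma 1 extends the commutator test of Shpilka and Volkovich (2010) for factoring multilinear polynomials; the removal of positivity in the binary case already follows easily from their test. Theorem 7 uses a construction of Hopf (1940) and known obstructions to embedding projective spaces. Such obstructions were used to count measurements in quantum tomography by Heinosaari et al. (2013) and in phase retrieval by Wang and Xu (2019). The counting arguments behind Theorems 8 and 10(i) are of the kind used by Heintz and Schnorr (1980) and Balan et al. (2006).

## 2 Separability and Transitivity

Except in Corollary 4, $U$ is a finite set of at least three variables, and each variable $u$ has values $1,\dots,k_u$, where $k_u\ge2$. Distributions may have zeros. When $a$ and $b$ are fixed, we write $W=U\setminus\{a,b\}$ and $N=\prod_{u\in W}k_u$.

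**Definition** A *finding* on $u$ is a nonzero vector $x_u$ of $k_u$ nonnegative numbers. A *report* $x=(x_u)_{u\in W}$ consists of one finding on each variable of $W$. The variables $a$ and $b$ are *independent given* $x$ iff the matrix

$$F_{ij}(x)=\sum_{w}P(a=i,\,b=j,\,W=w)\prod_{u\in W}x_u(w_u) \qquad (1)$$

has rank at most one.

A finding is the likelihood of an observation that depends on $u$ alone, also known as virtual or soft evidence (Pearl, 1988). The matrix (1) is proportional to the posterior distribution of $a$ and $b$, and it is zero when the report is impossible. The unit vector $e_i$ is the *value* $u=i$. The all-ones vector $\mathbf 1$ is the *vacuous* finding. The indicator vector of a set $S$ is the *event* $u\in S$.

**Definition** A *language* for $u$ is a set $E_u$ of findings on $u$. The *standard language* consists of the values and the vacuous finding. Given a system of languages $E=(E_u)_{u\in U}$, the variables $a$ and $b$ are *totally independent wrt* $E$ iff they are independent given every report in $\prod_{u\in W}E_u$. Otherwise they *interact*.

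With standard languages these are the notions of Geiger and Heckerman.

**Definition** A system $E$ is *separable* iff, in every distribution over $U$, any two variables that are totally independent wrt $E$ are totally uncoupled. It is *transitive* iff, in every distribution over $U$ and for all distinct $a,b,c$, whenever $c$ interacts with both $a$ and $b$, these two interact as well.

We now express these notions through polynomials. A *form* on $W$ is a real linear combination of the $N$ monomials $\prod_{u\in W}x_u(w_u)$. The entries of $F$ are forms with nonnegative coefficients.

**Lemma 1** *The variables $a$ and $b$ are totally uncoupled iff every $2\times2$ minor of $F$ is the zero polynomial.*

**Proof:** If they are totally uncoupled, then (1) factors as $F_{ij}=r_is_j$, and the minors vanish.

Conversely, suppose the minors vanish. Divide a nonzero column of $F$ by the greatest common divisor of its entries, and call the result $(r_i)$. Then $F_{ij}=r_is_j$ for some rational functions $s_j$. The reduced denominator of $s_j$ divides every $r_i$, so $s_j$ is a polynomial.

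If $r_i$ and $s_j$ are nonzero, their product is homogeneous of degree one in each vector $x_u$. Hence both are homogeneous in $x_u$, with degrees that sum to one. This holds for all such pairs $i,j$, so there is a partition $W_1,W_2$ of $W$ such that every $r_i$ is a form on $W_1$ and every $s_j$ is a form on $W_2$. Comparing coefficients, $P$ is the product of a function of $\{a\}\cup W_1$ and a function of $\{b\}\cup W_2$. These two sets are therefore independent. $\square$

**Definition** A *dependence polynomial* on $W$ is a polynomial $f_{11}f_{22}-f_{12}f_{21}$, where the $f_{ij}$ are forms on $W$ with nonnegative coefficients. A set of reports is *decisive* iff no nonzero dependence polynomial vanishes on all of it. A language for $u$ is *decisive* iff it is decisive as a set of reports on $W=\{u\}$.

Every $2\times2$ minor of $F$ is a dependence polynomial. Conversely, the coefficients of any four such forms, if not all zero, can be normalized to a distribution in which $a$ and $b$ take only their first two values. By Lemma 1, then, a set of reports is decisive exactly when, for every distribution, independence of $a$ and $b$ given each of these reports implies that they are totally uncoupled.

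**Lemma 2** *Every dependence polynomial equals $pg-hl$ for some forms $p,g,h,l$, where $p$ is nonzero and has nonnegative coefficients. Conversely, if all coefficients of $p$ are positive and $g,h,l$ are any forms, then $pg-hl$ is a dependence polynomial, and all coefficients of its $f_{ij}$ can be taken positive. In particular, every product of two forms is a dependence polynomial.*

**Proof:** For a nonzero dependence polynomial, take $p=\sum_{i,j}f_{ij}$, $g=f_{11}$, $h=f_{11}+f_{12}$ and $l=f_{11}+f_{21}$. For the converse, put

$$f_{ij}=\frac{p+(-1)^i\varepsilon h+(-1)^j\varepsilon l+(-1)^{i+j}\varepsilon^2g}{2\varepsilon}.$$

The determinant is $pg-hl$, and the coefficients are positive for small $\varepsilon>0$. The last claim is the case $g=0$. $\square$

When only one variable is involved, we write a finding as $x=(x_1,\dots,x_k)$. For example, the product $x_1(x_2-x_3)$ vanishes on the standard language, so that language is not decisive for any $k\ge3$. The next theorem shows that failures on a single variable are the only obstacle to separability. All theorems, and Corollary 4, are proved in the appendix.

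**Theorem 3** *A system of languages is separable iff each of its languages is decisive. If each language contains the standard one, these conditions hold iff the system is transitive.*

A quadratic form is determined by its values on the indicator vectors of intervals of $\{1,\dots,k\}$, so these events form a decisive language. For $k=2$ it is the standard language. This gives:

**Corollary 4** *(i) In every binary distribution, totally independent variables are totally uncoupled.*

*(ii) Let finitely many variables take values in arbitrary measurable spaces. Then $a$ and $b$ are totally uncoupled iff they are independent given every event $\bigcap_{u\in W}\{u\in S_u\}$ of positive probability. For real variables it suffices to take the $S_u$ to be intervals.*

## 3 Small Decisive Languages

The language of intervals has $k(k+1)/2$ members, and no fewer can determine a general quadratic form. Dependence polynomials are special, however, and a linear number of findings suffices for them. Since the likelihoods in soft evidence are seldom known exactly, we also ask that decisiveness not depend on their exact values.

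**Definition** A finite language that contains the standard one is *stable* iff it is decisive and remains so under every sufficiently small change of the added findings.

**Theorem 5** *Let $k\ge 2$. Add to the standard language the events "$u\ne i$" for $1\le i\le k-1$, and the findings $(z,z^2,\dots,z^k)$ for the integers $z$ with $2\le z\le k-2$. The resulting language has $3k-3$ members and is stable, and in particular decisive.*

Consider the counterexample of Geiger and Heckerman, in which $a$ and $b$ are independent fair coins and a four-valued variable $c$ records both outcomes. The coins are independent given each standard finding on $c$, but they become dependent when we learn only that $c$ is not (head, head). Exclusions of this kind are not enough by themselves. For $k=4$ the polynomial $(x_1-x_2)(x_3-x_4)$ vanishes on all of them and on the standard language, and it is detected by the finding $(2,4,8,16)$.

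**Theorem 6** *For every $k\ge2$, every stable language for a $k$-valued variable has at least $3k-3$ members.*

The next bound assumes neither stability nor the presence of the standard findings. We state it for reports on any number of variables. For a single language, $N=k$.

**Theorem 7** *Every decisive set of reports has at least $3N-O(\log N)$ members, where the implied constant is absolute. If $N=2^\nu+2$ for an integer $\nu\ge1$, it has at least $3N-3$ members.*

Thus the language of Theorem 5 is smallest among all decisive languages for $k=4,6,10,18,\dots$.

Some error term is needed in Theorem 7. For $k=3$, take five points on a circle in the interior of the triangle $x_1+x_2+x_3=1$, $x\ge0$. A nonzero quadratic form that vanishes on them defines that circle, so its real zeros are multiples of positive vectors. By Lemma 2, a dependence polynomial has a nonzero real zero satisfying $p=h=0$, and this cannot be a multiple of a positive vector. Hence these five findings are decisive.

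A linear bound also holds when soft evidence is not allowed.

**Theorem 8** *For every $k\ge2$ there is a decisive language that contains the standard one and consists of at most $37k$ events.*

## 4 Decisive Lists of Reports

A system of languages tests every combination of findings. For $n$ binary variables with standard languages, this amounts to $3^{n-2}$ independence statements about $a$ and $b$. None of them follows from the others.

**Theorem 9** *Let all variables be binary, and let $x^*$ be a report made of standard findings. There is a strictly positive distribution in which $a$ and $b$ are independent given every such report except $x^*$.*

Far fewer statements are needed if the reports are soft and are chosen as a whole. Below, "almost every" refers to Lebesgue measure on the entries of the findings. A decisive list works for all distributions at once.

**Theorem 10** *(i) If $m\ge4N$, almost every list of $m$ reports is decisive.*

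*(ii) Partition $W$ into two sets with $N_1$ and $N_2$ joint values, where an empty set has one joint value. If $m<(2N_1-1)(2N_2-1)$, almost every list of $m$ reports fails to be decisive.*

For $n$ binary variables the two bounds are $2^n$ and, with a balanced partition, $(2^{\lfloor n/2\rfloor}-1)(2^{\lceil n/2\rceil}-1)$. Their ratio tends to one. By Theorem 7, even a specially chosen list needs $\frac34\,2^n-O(n)$ reports.

## 5 Probabilistic Knowledge Acquisition

In building a similarity network (Heckerman, 1990), an expert is asked whether a symptom could ever help to tell two diseases apart. A negative answer is taken to mean that the symptom is disconnected from the disease node in the corresponding local network. Geiger and Heckerman (1990) justify this reading for the classes of distributions they treat.

Our results say what the question must cover when nothing is assumed about the distribution. Apply Theorem 3 to the distribution conditioned on one of the two diseases being present. The reading is sound for all distributions exactly when the expert has considered a decisive language for each other variable. For a binary variable, it is enough to imagine it known or unknown. For a ternary variable, it is enough to imagine also that its first value, or its second, has been ruled out. For larger domains one may use the language of Theorem 5, or that of Theorem 8 if only statements of the form $u\in S$ are acceptable.

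## 6 Summary

We have characterized the languages of evidence under which total independence and total uncoupledness coincide for all distributions on finite domains. For a $k$-valued variable, the smallest stable extension of the standard language has exactly $3k-3$ findings. The smallest decisive language of any kind has between $3k-O(\log k)$ and $3k-3$ findings. We have determined its exact size for infinitely many $k$ but not for all. For languages made of events, we have determined the smallest size only up to a constant factor.

## Appendix

The proof of Theorem 7 uses two published results. Write $\mathbb{RP}^d$ for real projective space, and $\alpha(j)$ for the number of ones in the binary expansion of $j$.

**Theorem 11** *(i)* (see Milnor and Stasheff, 1974, §11) *If $d=2^\nu$ with $\nu\ge1$, then $\mathbb{RP}^d$ has no smooth embedding in $\mathbb R^{2d-1}$.*

*(ii)* (Davis, 1984) *For $j\ge1$, the space $\mathbb{RP}^{2(j+\alpha(j)-1)}$ has no immersion in $\mathbb R^{4j-2\alpha(j)}$.*

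**Proof of Theorem 3:** Suppose each language is decisive, and let $a$ and $b$ be totally independent wrt $E$. Let $\Delta$ be a $2\times2$ minor of $F$. It vanishes on $\prod_{u\in W}E_u$.

If findings are fixed on all variables of $W$ but $u$, then $\Delta$ becomes a dependence polynomial in $x_u$, because the coefficients of its four entries remain nonnegative. If this polynomial vanishes on $E_u$, it vanishes identically. We may therefore replace the sets $E_u$, one at a time, by the sets of all findings, and $\Delta$ still vanishes on their product. This product contains an open set, so $\Delta=0$. By Lemma 1, $a$ and $b$ are totally uncoupled, and $E$ is separable.

If $E$ is separable, then by Lemma 1 two variables interact iff they are not totally uncoupled. An independent partition that separates $a$ from $b$ also separates $c$ from one of them. Hence $E$ is transitive.

Now suppose that $E_c$ is not decisive, and pick two other variables $a$ and $b$. There is a distribution over $\{a,b,c\}$ in which $a$ and $b$ are independent given each finding of $E_c$ but are not totally uncoupled. Extend it to $U$ by making the remaining variables jointly independent of these three. Findings on the new variables only multiply $F$ by a scalar. So $a$ and $b$ are totally independent wrt $E$ and are still not totally uncoupled, and $E$ is not separable.

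Suppose in addition that all languages contain the standard ones. Then $a$ and $b$ are marginally independent in this distribution. If $a$ did not interact with $c$, it would be independent of $c$ given $b$, and hence independent of $\{b,c\}$, which is false. So $a$ interacts with $c$, and by symmetry so does $b$. Thus $E$ is not transitive. $\square$

**Proof of Corollary 4:** The coefficient of $x_ix_j$ in a quadratic form can be recovered from the values of the form on intervals, by induction on $j-i$. So intervals form a decisive language, and (i) follows from Theorem 3.

In (ii), conditioning on an event of the stated kind preserves an independent partition, which gives one direction. For the other, suppose that no partition separating $a$ from $b$ is independent. Products of measurable sets, with intervals in the real coordinates, are closed under intersection and generate the product $\sigma$-algebras. So for each such partition there are two dependent events of this product form, one on each side.

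Only finitely many sets occur in these events. Divide the range of each variable into finitely many cells, intervals in the real case, so that each of these sets is a union of cells. Replace each variable by the index of its cell, numbering intervals in their natural order. The new $a$ and $b$ are not totally uncoupled. By the first part of the proof of Theorem 3, which also applies to variables with one value, they are dependent given some report made of intervals of indices. This report is an event of the stated kind with positive probability, and the original $a$ and $b$ are dependent given it. $\square$

**Proof of Theorem 5:** For $k=2$ nothing new is added. For $k\ge3$ the size is $(k+1)+(k-1)+(k-3)=3k-3$.

For a linear form $p$ with nonnegative coefficients and $p(\mathbf 1)=1$, put $\pi_p(x)=x-p(x)\mathbf 1$. Let $K$ be the set of quadratic forms $q$ such that $q\circ\pi_p$ is a product of two real linear forms for some such $p$. Since $p\circ\pi_p=0$, Lemma 2 shows that $K$ contains all dependence polynomials.

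The set $K$ is closed. Indeed, $p$ ranges over a compact simplex, and the products of two linear forms are the quadratic forms with at most one positive and at most one negative eigenvalue, which is a closed condition.

We claim that no nonzero $q\in K$ vanishes on the language. Suppose one does, and let $\langle\cdot,\cdot\rangle$ be its symmetric bilinear form. For $i<k$,

$$0=q(\mathbf 1-e_i)=q(\mathbf 1)-2\langle\mathbf 1,e_i\rangle+q(e_i)=-2\langle\mathbf 1,e_i\rangle .$$

Also $\sum_i\langle\mathbf 1,e_i\rangle=q(\mathbf 1)=0$, so $\langle\mathbf 1,x\rangle=0$ for all $x$. Hence $q=q\circ\pi_p$ is a product of two linear forms. Composing both with $\pi_p$, which sends $\mathbf 1$ to zero, we obtain

$$q=hl,\qquad h(\mathbf 1)=l(\mathbf 1)=0. \qquad (2)$$

Let $S$ and $T$ be the sets of indices at which $h$ and $l$ have nonzero coefficients. They are disjoint, because $q(e_i)=0$ for every $i$. By (2), each has at least two elements. This is already impossible if $k\le3$.

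For $k\ge4$, substitute $x=(z,z^2,\dots,z^k)$. Then $h$ becomes a polynomial in $z$ with $|S|$ nonzero terms. By Descartes' rule of signs it has at most $|S|-1$ positive roots, and one of them is $z=1$. The same reasoning applies to $l$. So $q$ has at most $(|S|-2)+(|T|-2)\le k-4$ positive roots other than $1$. But it vanishes at the $k-3$ points $z=2,\dots,k-2$. This proves the claim, and so the language is decisive.

If the language were not stable, there would be languages converging to it, each annihilated by a dependence polynomial of unit norm. A limit point of these polynomials would be a nonzero member of $K$ that vanishes on the language, contrary to the claim. $\square$

**Proof of Theorem 6:** For $k=2$ the standard language already has three members. Let $k\ge3$, and let $L$ be the linear space of polynomials

$$q=x_1G(x)+x_2A(x),\qquad G(x)=\sum_{j\ge2}G_jx_j,\quad A(x)=\sum_{j\ge3}A_jx_j .$$

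Its dimension is $2k-3$. We first show that every $q\in L$ is a limit of dependence polynomials that vanish on all the values. It suffices to treat the dense case in which no $A_j$ is zero. For $\varepsilon>0$ put

$$q_\varepsilon=\Big(x_1+\varepsilon\sum_{j\ge2}x_j\Big)G(x)-\Big(A(x)-\varepsilon G_2x_2\Big)\Big(-x_2+\varepsilon\sum_{j\ge3}\frac{G_j}{A_j}x_j\Big).$$

By Lemma 2 this is a dependence polynomial. Both products equal $0$ at $e_1$, and both equal $\varepsilon G_j$ at $e_j$ for $j\ge2$. So $q_\varepsilon$ vanishes on the values, and $q_\varepsilon\to q$ as $\varepsilon\to0$.

Now suppose that a stable language consists of the values and $m\le2k-4$ other findings, the first of which is $\mathbf 1$. Rescaling the coordinates by positive numbers maps the set of dependence polynomials onto itself and sends each value to a multiple of itself. A small change in the finding $\mathbf 1$ can be undone by such a rescaling, which changes the other findings only slightly. So the language remains decisive under small changes of all $m$ findings.

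Consequently there are open balls $O_1,\dots,O_m$ of positive vectors such that the values, together with any one point from each ball, form a decisive language. Pick $y^t\in O_t$ for each $t$. Since $m<\dim L$, some nonzero $q\in L$ vanishes at every $y^t$. Like all members of $L$, it also vanishes on the values.

Suppose the gradient of $q$ is zero at one of these points, say $y$. Then $q(x)=q\big(x-(x_1/y_1)y\big)$ for all $x$. The argument on the right has first coordinate zero, and on such vectors $q$ equals $x_2A(x)$. So $q$ is a product of two linear forms. By Lemma 2 it is a dependence polynomial, and this contradicts decisiveness.

Otherwise the gradient is nonzero at every $y^t$, and $q$ takes both signs on each ball. So does every polynomial close enough to $q$. By the first paragraph, one such polynomial is a dependence polynomial that vanishes on the values. It is nonzero and has a zero in each ball, which again contradicts decisiveness. Hence $m\ge2k-3$, and the language has at least $3k-3$ members. $\square$

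**Proof of Theorem 7:** We may assume that $N\ge4$ and that the decisive set is finite, with $m$ members. Let $V$ be the space of forms on $W$. Let $p\in V$ have one coefficient equal to $2$ and all others equal to $1$.

The polynomial $p$ is irreducible. As in Lemma 1, a proper factorization would partition $W$ into two nonempty sets across which the coefficient matrix of $p$ has rank one. But this matrix has a $2\times2$ submatrix with entries $2,1,1,1$.

For a polynomial $q$, let $\operatorname{ev}(q)\in\mathbb R^m$ list its values on the reports. By Lemma 2 and decisiveness, for all $g,h,l\in V$,

$$\operatorname{ev}(pg-hl)=0\ \Rightarrow\ pg=hl. \qquad (3)$$

Taking $h=0$ shows that $\operatorname{ev}(pV)$ has dimension $N$. So $Y=\mathbb R^m/\operatorname{ev}(pV)$ has dimension $m-N$. The formula

$$B(h,l)=\operatorname{ev}(hl)\bmod\operatorname{ev}(pV)$$

defines a symmetric bilinear map from $V/\mathbb Rp\times V/\mathbb Rp$ to $Y$. If $B(h,l)=0$, then by (3) the irreducible polynomial $p$ divides $h$ or $l$. Comparing degrees, that form lies in $\mathbb Rp$. Thus $B$ vanishes only when one of its arguments is zero in $V/\mathbb Rp$.

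We now apply Hopf's construction. Put $d=N-2$ and give $Y$ a Euclidean norm. The rule $h\mapsto B(h,h)/\|B(h,h)\|$ defines a smooth map from the projective space $\mathbb{RP}^d$ of $V/\mathbb Rp$ to the unit sphere of $Y$. The map is injective, because $B(h,h)=\lambda^2B(l,l)$ gives $B(h-\lambda l,h+\lambda l)=0$. It is an immersion, because its derivative in a direction $v$ vanishes only if $B(h,v)=\lambda B(h,h)$ for some $\lambda$, which forces $v=\lambda h$.

Since $d\ge2$, the space $\mathbb{RP}^d$ is not homeomorphic to a sphere, so the map misses a point. By stereographic projection, $\mathbb{RP}^d$ embeds smoothly in $\mathbb R^{m-N-1}$.

If $d=2^\nu$, Theorem 11(i) gives $m-N-1\ge2d$, that is, $m\ge3N-3$. For any large $d$, put $j=\lfloor d/2\rfloor-\lceil\log_2d\rceil$. Then $\alpha(j)\le\lceil\log_2d\rceil$, so $2(j+\alpha(j)-1)\le d$. Theorem 11(ii), applied to a projective subspace, gives

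$$m-N-1>4j-2\alpha(j)=2d-O(\log d).$$

Hence $m\ge 3N-O(\log N)$. $\square$

**Proof of Theorem 8:** Start with the standard language and the events "$u\ne i$" for $i<k$. These are at most $2k$ events. As in the derivation of (2), a dependence polynomial that vanishes on them is a product of two linear forms. It therefore suffices to find $m=35k$ vectors in $\{0,1\}^k$ that do not all lie in a union of two proper linear subspaces. Any zero vectors among them can be discarded.

Choose the vectors independently and uniformly. If they all lie in such a union, then there are index sets $I$ and $J$, each of size less than $k$, such that every vector lies in the span of those indexed by $I$ or in the span of those indexed by $J$.

Fix $I$ and $J$, and condition on the vectors they index. The two spans lie in the zero set of a product of two nonzero linear forms. This product is not zero on the whole cube, since a quadratic form is determined by its values there. On the cube it therefore agrees with a nonzero multilinear polynomial of degree at most two. Such a polynomial is nonzero on at least a quarter of the cube: fixing all variables outside a monomial of highest degree leaves a nonzero multilinear polynomial in at most two variables. So each remaining vector lies in one of the two spans with probability at most $3/4$.

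There are at most $(em/k)^{2k}$ pairs $I,J$. The probability of failure is thus at most

$$(35e)^{2k}(3/4)^{33k}<(0.7)^k<1. \qquad\square$$

**Proof of Theorem 9:** The three standard findings on a binary variable are pairwise nonproportional. So for each $u\in W$ there is a product $q_u(x_u)$ of two linear forms that is nonzero at $x^*_u$ and zero at the other two. By Lemma 2, $q_u=\det M_u(x_u)$ for a $2\times2$ matrix $M_u$ of linear forms with positive coefficients.

Multiply the matrices $M_u$ in any order. The entries of the product are forms on $W$ with positive coefficients. After normalization, the product is therefore the matrix (1) of a strictly positive distribution. Its determinant is a positive multiple of $\prod_uq_u(x_u)$, which vanishes at every standard report except $x^*$. $\square$

**Proof of Theorem 10:** Let $\Phi$ be the $4N$-dimensional space of $2\times2$ matrices of forms on $W$. Let $D=\sum_{u\in W}k_u$, so that the lists $(x^1,\dots,x^m)$ form a set of dimension $mD$.

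(i) We use the standard dimension theory of semialgebraic sets (Bochnak et al., 1998). Let $Z$ be the set of tuples $(F,x^1,\dots,x^m)$ such that $F\in\Phi$, the polynomial $\det F$ is nonzero, and $\det F(x^t)=0$ for all $t$. For fixed $F$, each $x^t$ lies in a set of dimension at most $D-1$. Hence $\dim Z\le4N+m(D-1)$.

Project $Z$ to the space of lists. Every nonempty fiber has dimension at least one, because $F$ can be rescaled. So the image has dimension at most $4N-1+m(D-1)<mD$. It has measure zero, and it contains every list that is not decisive.

(ii) Call the two sets $W_1$ and $W_2$. If $W_1$ is nonempty, let $r_1$ be the irreducible form on $W_1$ constructed in the proof of Theorem 7, and let $r_2$ be the form on $W_1$ with all coefficients equal to $1$. If $W_1$ is empty, let $r_1=r_2=1$. In both cases, the linear map $(z_1,z_2)\mapsto r_1z_2-r_2z_1$ on pairs of forms on $W_1$ has its kernel spanned by $(r_1,r_2)$. Its rank is therefore $2N_1-1$. Choose $s_1,s_2$ on $W_2$ in the same way.

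Put $F^0_{ij}=r_is_j$. Its coefficients are positive, and $\det F^0=0$. Let $T$ be the derivative of the map $F\mapsto\det F$ at $F^0$. The space $\Phi$ is spanned by the matrices $\delta_{ij}=z_iw_j$, where the $z_i$ are forms on $W_1$ and the $w_j$ are forms on $W_2$. For these,

$$T\delta=(r_1z_2-r_2z_1)(s_1w_2-s_2w_1).$$

The two factors involve disjoint variables, so the image of $T$ has dimension $(2N_1-1)(2N_2-1)>m$.

No nonzero polynomial vanishes on all reports. Hence there is a list whose $m$ evaluations are linearly independent functionals on the image of $T$. This independence fails only on a proper algebraic subset of the lists, so it holds for almost every list.

For such a list, the map $F\mapsto(\det F(x^t))_{t\le m}$ is a submersion at $F^0$. Near $F^0$ its zero set is a manifold, whose tangent space at $F^0$ consists of all $\delta$ such that $T\delta$ vanishes on the list. Since the image of $T$ has dimension greater than $m$, some such $\delta$ has $T\delta\ne0$. Take a smooth curve $F(\tau)$ in the manifold with $F(0)=F^0$ and $F'(0)=\delta$. Then

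$$\det F(\tau)=\tau\,T\delta+o(\tau).$$

For small $\tau\ne0$ this polynomial is nonzero, and the coefficients of $F(\tau)$ are positive. It is thus a nonzero dependence polynomial that vanishes on the list. $\square$
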